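# Minimax Sample Complexity of Power Interaction Models for Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Drton and Shojaie introduced the $a$-$b$ interaction models for compositions with $m$ parts. They proved that regularized score matching recovers the interaction graph under an irrepresentability condition. Their sample size involves the squared degree and the norm of an inverse Gram matrix, and they left the case $a=0$ partly open. We give a polynomial-time estimator whose entrywise error bound needs no irrepresentability or eigenvalue condition and does not grow with the degree. On explicit parameter classes we prove matching lower bounds. Recovering interactions of size $\kappa$ takes order $m^{4a}\kappa^{-2}\log m$ samples when $a>0$, whereas the earlier theorem requires at least order $m^{6a}\kappa^{-2}\log m$. When $a=0$, the order is $\kappa^{-2}\log m$ for Aitchison models with Laplacian interaction matrices and $\kappa^{-2}\log^3 m$ for strictly diagonally dominant matrices. Bounded parameters and bounded degree alone do not suffice: some Aitchison models with these properties require order $m^2$ samples.

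## 1 Introduction

Relative abundances of microbial taxa and many other measurements take values in the simplex $\Delta=\{x\in\mathbb R^m: x\succeq 0,\ \mathbf 1^\top x=1\}$. To describe interactions among the parts, Yu, Drton and Shojaie (2021), cited below as YDS, proposed the densities

$$
p_{\eta,K}(x)\propto\exp\Big(-\frac1{2a_*}\phi_a(x)^\top K\phi_a(x)+\frac1{b_*}\eta^\top\phi_b(x)\Big),\qquad x\in\Delta. \tag{1.1}
$$

The exponents $a,b\ge0$ are known and $K=(\kappa_{jk})$ is symmetric. We put $\phi_a(t)=t^a$ and $a_*=a$ if $a>0$, and $\phi_0(t)=\log t$ and $0_*=1$. The case $a=b=0$ with $K\mathbf 1=0$ is the $A^{m-1}$ model of Aitchison (1985). The nonzero off-diagonal entries of $K$ define the *interaction graph*, whose maximum degree we call $d$.

The main result of YDS, their Theorem 6, concerns $a>0$. Under irrepresentability, it recovers edges of size at least $\kappa$ from a sample whose size is at least of order

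$$c_{\Gamma_0}^2(d^2+\kappa^{-2})\log m .$$

Here $c_{\Gamma_0}$ is the norm of the inverse of a population Gram submatrix, and its growth in $m$ is not analyzed. For $a=0$, their Corollary 8 has further factors involving the sub-exponential norms of the $\log X_j$. They ask how these norms grow and what the sample complexity is in that case.

We remove the irrepresentability condition, the constant $c_{\Gamma_0}$ and the factor $d^2$, for all $a,b\geq 0$ (Theorem 5). On the classes of Section 3 we then determine the minimax sample size up to constants (Theorem 6):

| Setting | YDS require irrepresentability and at least | Minimax sample size |
|---|---|---|
| $a>0$ | $m^{6a}(d^2+\kappa^{-2})\log m$ | $m^{4a}\kappa^{-2}\log m$ |
| $a=0$, Laplacian $K$ | $c_{\Gamma_0}^2d^2\log^9m$ | $\kappa^{-2}\log m$ |
| $a=0$, strictly diagonally dominant $K$ | $c_{\Gamma_0}^2d^2\log^9m$ | $\kappa^{-2}\log^3 m$ |

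On these classes the largest sub-exponential norm equals $\log m+O(1)$.

Other work on score matching for the simplex has developed new weights and fixed-dimensional asymptotics (Scealy and Wood, 2023; Shetty et al., 2026). The high-dimensional guarantees of Lin et al. (2016) and Schwank et al. (2025) assume irrepresentability. Fan et al. (2026) use restricted conditioning and margin assumptions on product domains. Smedira et al. (2026) obtain sample sizes polynomial in the dimension for polynomial families on $\mathbb R^m$. Zhang et al. (2023) attain minimax rates for a different target, the precision matrix of latent log-abundances.

Our estimator draws on several known ideas. Its bias correction is a version of the de-sparsified graphical lasso (Janková and van de Geer, 2015) and is related to the residual covariance estimator of Ren et al. (2015). M. Yu et al. (2020) debias score matching under sparsity and eigenvalue conditions. Chernozhukov et al. (2022) combine Dantzig-type fits (Candès and Tao, 2007) with a bias that is a product of two errors. Schwank et al. (2025) use medians of means in score matching. The new ingredients here are an identity that isolates one interaction despite the sum constraint, moment bounds that are uniform in $m$, and the lower bounds.

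**Outline of the Paper.** Section 2 develops score matching along directions that exchange mass between two parts. Section 3 introduces the parameter classes and bounds their moments. Section 4 constructs the estimator, and Section 5 states the upper and lower bounds. Section 6 discusses what remains open. Proofs are in Appendix A.

**Notation.** We assume $m\ge20$ throughout. Functions act on vectors entrywise, and powers have their usual meaning, so $t^0=1$. A bar denotes the average over coordinates, as in $\bar u=m^{-1}\sum_k u_k$. For a matrix, $\|K\|_\infty$ is the largest absolute entry, $|\!|\!|K|\!|\!|$ is the largest absolute row sum, and $K_{\rm off}$ is $K$ with its diagonal set to zero. Norms of random variables are written $\|\cdot\|_{L^p}$, and $\mathbf e_j$ is a standard basis vector.

## 2 Score Matching along Exchange Directions

### 2.1 Rescaling

A typical part has size $1/m$, so we work with $Y=mX$, which satisfies $\bar Y=1$. Write $\phi=\phi_a$ and

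$$
\Theta=m^{-2a}K,\qquad \theta=m^{-b}\eta\,1_{\{b>0\}},\qquad \beta=\mathbf 1+\eta\,1_{\{b=0\}}+(\log m)K\mathbf 1\,1_{\{a=0\}}.
$$

The density of $Y$ is then

$$
p_Y(y)\propto\exp\Big(-\frac1{2a_*}\phi(y)^\top\Theta\phi(y)+\frac1{b_*}\theta^\top y^b\Big)\prod_{j=1}^m y_j^{\beta_j-1}. \tag{2.1}
$$

Differentiating this expression formally gives the functions

$$
u_j=1+y_j\partial_j\log p_Y=\beta_j+\theta_jy_j^b-y_j^a\,(\Theta\phi(y))_j .
$$

### 2.2 Exchange Directions

For $j\neq l$, define

$$
V_{jl}=y_jy_l(\partial_j-\partial_l),\qquad R_{jl}=y_lu_j-y_ju_l .
$$

The vector field $V_{jl}$ moves mass between parts $j$ and $l$, and $R_{jl}$ is the associated score. The flow of $V_{jl}$ never reaches the boundary, so integration by parts needs no boundary condition.

**Lemma 1 (Integration by parts).** *Suppose (1.1) is proper. If $G$ is continuously differentiable on $(0,\infty)^m$ and $G$, $V_{jl}G$ and $GR_{jl}$ are integrable, then $\mathbb E[V_{jl}G+GR_{jl}]=0$.*

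Let $\mathcal F$ be the linear span of the monomials in $y$ with nonnegative real exponents. If $a=0$, include also the products of such a monomial with one factor $\log y_k$. This space contains every $R_{jl}$ and is mapped into itself by every $V_{jl}$. When $a=0$ we assume $\mathbb E\log^4X_k<\infty$ for all $k$. Since $Y$ is bounded, $\mathcal F\subset L^4$ in all cases.

### 2.3 Products of Two Scores

For distinct indices $j,l,k,r$, put

$$D_{jlkr}=a_*\mathbb E[Y_j^aY_k^aY_lY_r]>0 .$$

**Lemma 2 (Isolating one interaction).** *Let $j,l,k,r$ be distinct.*

*(a) If $\kappa_{jr}=\kappa_{lk}=\kappa_{lr}=0$, then $\mathbb E[R_{jl}R_{kr}]=\Theta_{jk}D_{jlkr}$.*

*(b) For all $G,H\in\mathcal F$,*

$$
-\mathbb E[GH+V_{kr}G+V_{jl}H]=\mathbb E[R_{jl}R_{kr}]-\mathbb E[(G-R_{jl})(H-R_{kr})].
$$

Part (b) is a polarized form of the identity of Hyvärinen (2005). Its left side can be estimated from data, and its last term is a product of two errors. Scores that are accurate to order $n^{-1/4}$ in $L^2$ therefore give $\Theta_{jk}$ to order $n^{-1/2}$. That much accuracy is available without any condition on a Gram matrix.

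## 3 Power Interaction Models in High Dimensions

A minimax statement requires classes described by the parameters alone.

**Definition 1.** Fix $a,b\ge0$ and $L\ge2$, and put $\delta=1/(8L)$. Each class below has a scale $\sigma$. Its members satisfy

$$
d<\frac{m-3}6,\qquad \frac\sigma L\le\beta_j\le L\sigma\quad\text{for all }j,
$$

together with $\eta\succ-\mathbf 1$ if $b=0$, and $\|\eta\|_\infty\le\delta m^{\min(b,1)}$ if $b>0$. The further conditions are:

- **(A)** $a>0$, $\sigma=1$, and $|\!|\!|K|\!|\!|\le\delta m^{\min(2a,1)}$.
- **(B)** $a>1/2$, $\sigma=1$, $|\!|\!|K|\!|\!|\le Lm^{2a}$, and $\kappa_{jj}-\sum_{k\ne j}|\kappa_{jk}|\ge m^{2a}/L$ for all $j$.
- **(C$_\sigma$)** $a=0$, $1\le\sigma\le\log m$, $|\!|\!|K|\!|\!|\le L$, and $\kappa_{jj}\ge\sum_{k\neq j}|\kappa_{jk}|$ for all $j$.

Class (A) places no restriction on signs or definiteness, and it allows any fixed bound on $|\!|\!|K|\!|\!|$ once $m$ is large. Class (B) admits stronger interactions and includes Gaussian models truncated to the simplex.

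Class (C$_1$) contains the $A^{m-1}$ models with Laplacian $K$, meaning $K\mathbf 1=0$ and $\kappa_{jk}\le0$ for $j\ne k$, subject to the stated bounds. If instead the margin of diagonal dominance is bounded below and $\eta$ is bounded, then $\beta_j\asymp\log m$. Such models lie in (C$_{\log m}$) for a suitable $L$.

From now on, $c$ and $C$ denote positive constants that depend only on $(a,b,L)$, and $C_p$ may also depend on $p$.

**Lemma 3 (Moments).** *Let $s=\min\{\delta,a_*,b_*\}$. Every member of these classes has a proper density and satisfies, for all $j$ and $p\ge1$,*

$$
\mathbb EY_j^p\le C_p,\qquad \mathbb EY_j^{-s}\le C,\qquad \|Y_j-\beta_j/\bar\beta\|_{L^8}\le C\sigma^{-1/2}.
$$

In particular, every moment of $\log Y_j$ is bounded uniformly in $m$. This determines the norm $\|Z\|_{\psi_1}=\sup_{p\ge1}\|Z\|_{L^p}/p$ that appears in Corollary 8 of YDS.

**Corollary 4.** *On these classes, $\log m\le\max_j\|\log X_j\|_{\psi_1}\le\log m+C$.*

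## 4 Estimation for Power Interaction Models

### 4.1 A Linear Representation of the Scores

Given a scale $\sigma\ge1$ and centers $\mu\in\mathbb R^m$, define vectors of length $2m+5$ by

$$
\begin{aligned}
F_{jl}&=\Big(1,\ \sqrt\sigma(y_j-\mu_j),\ \sqrt\sigma(y_l-\mu_l),\ y_ly_j^b,\ y_jy_l^b,\ y_ly_j^a\phi(y),\ y_jy_l^a\phi(y)\Big),\\
\psi_{jl}&=\Big(\beta_j\mu_l-\beta_l\mu_j,\ -\beta_l/\sqrt\sigma,\ \beta_j/\sqrt\sigma,\ \theta_j,\ -\theta_l,\ -\Theta_{j\cdot},\ \Theta_{l\cdot}\Big).
\end{aligned}
$$

Then $R_{jl}=\psi_{jl}^\top F_{jl}$. Lemma 1 yields the score matching equations

$$
\Gamma_{jl}\psi_{jl}=g_{jl},\qquad\text{where}\quad\Gamma_{jl}=\mathbb E[F_{jl}F_{jl}^\top],\quad g_{jl}=-\mathbb E[V_{jl}F_{jl}]. \tag{4.1}
$$

The matrix $\Gamma_{jl}$ may be singular. The default choice is $\sigma=1$ and $\mu=0$. Other choices are needed only for the sharp rate in (C$_\sigma$) when $\sigma$ is large.

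### 4.2 The Estimator

Fix $\tau>0$ and suppose we have $n\ge3q$ independent observations, where

$$
q=\lceil8(\tau+5)\log m\rceil,\qquad \epsilon=5\sqrt{q/n}.
$$

Split the sample into parts $0,1,2$, each made of $q$ blocks of size $\lfloor n/(3q)\rfloor$. Let $\hat{\mathbb E}_i$ denote the median of the $q$ block means in part $i$, taken entrywise. Part 0 is reserved for choosing $\mu$. Given a radius $W>0$, proceed as follows.

1. For each $j\ne l$, put $\hat\Gamma_{jl}=\hat{\mathbb E}_1[F_{jl}F_{jl}^\top]$ and $\hat g_{jl}=-\hat{\mathbb E}_1[V_{jl}F_{jl}]$. Compute
$$
\hat\psi_{jl}\in\arg\min_{\|\psi\|_1\le W}\|\hat\Gamma_{jl}\psi-\hat g_{jl}\|_\infty,\qquad \hat R_{jl}=\hat\psi_{jl}^\top F_{jl}.
$$

2. For distinct $j,l,k,r$, compute
$$
\hat J_{jlkr}=-\hat{\mathbb E}_2[\hat R_{jl}\hat R_{kr}+V_{kr}\hat R_{jl}+V_{jl}\hat R_{kr}],\qquad \hat D_{jlkr}=a_*\hat{\mathbb E}_2[Y_j^aY_k^aY_lY_r].
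$$
Let $\hat\Theta_{jlkr}$ be the point of $[-W,W]$ nearest to $\hat J_{jlkr}/\hat D_{jlkr}$.

3. For $j<k$, let $\hat\kappa_{jk}=\hat\kappa_{kj}$ be $m^{2a}$ times the median of $\hat\Theta_{jlkr}$ over all $(m-2)(m-3)$ reference pairs $(l,r)$.

The procedure solves $m(m-1)$ linear programs and computes $O(m^4)$ medians of means, so it runs in polynomial time.

## 5 Theoretical Properties

### 5.1 A General Error Bound

Our first result is not restricted to the classes of Section 3.

**Theorem 5.** *Let $a,b\ge0$, and let (1.1) be proper with $d<(m-3)/6$. If $a=0$, assume $\mathbb E\log^4X_k<\infty$ for all $k$. Fix $\sigma$ and $\mu$, and let $W$ and $M$ satisfy*

$$
\|\psi_{jl}\|_1\le W,\qquad \|F_{jl,i}\|_{L^4}^2\le M,\qquad \|V_{kr}F_{jl,i}\|_{L^2}\le MW \tag{5.1}
$$

*for all $j\ne l$, $k\ne r$ and $i$. Put $D=\min D_{jlkr}$. If $n\ge3q$, then with probability at least $1-m^{-\tau}$,*

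$$
\|\hat K_{\rm off}-K_{\rm off}\|_\infty\le24\,m^{2a}\,\frac{MW^2}{D}\,\epsilon .
$$

Finite $W$ and $M$ always exist, and $D>0$. For $a>0$, the degree bound is thus the only structural assumption. It cannot be dropped entirely: when $a=b=1$, adding $w\mathbf 1^\top+\mathbf 1w^\top$ to $K$ and $w$ to $\eta$ leaves the distribution unchanged.

**Remark 1.** Consider $A^{m-1}$ models with arbitrary signs for which $|\!|\!|K|\!|\!|$, $\|\eta\|_\infty$ and $\max_{j,k}\mathbb E(X_j/X_k)^8$ are bounded. These include additive logistic normal models with bounded $|\!|\!|K|\!|\!|$ and $\|\eta\|_\infty$ whose log-ratios have bounded means and variances. We have $Y_j\le m^{-1}\sum_kX_j/X_k$ and $1/Y_j=m^{-1}\sum_kX_k/X_j$. With the default $\sigma$ and $\mu$, the quantities $W$, $M$ and $1/D$ are therefore bounded, and Theorem 5 gives the rate $\sqrt{\log m/n}$.

### 5.2 Minimax Rates

For each class, put

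$$\Lambda=m^{2a}\sigma .$$

Let $\kappa_{\max}$ equal $\delta m^{\min(2a,1)}/2$ in (A), $m^{2a}/2$ in (B), and $1/2$ in (C$_\sigma$).

**Theorem 6.** *Fix one of the classes in Definition 1.*

*(a) Take $\mu_j=\hat{\mathbb E}_0[Y_j]$ and $W=C_1\sqrt\sigma$, with $C_1=C_1(a,b,L)$ sufficiently large. For every member of the class and every $n\ge3q$, with probability at least $1-2m^{-\tau}$,*

$$
\|\hat K_{\rm off}-K_{\rm off}\|_\infty\le\rho:=C\Lambda\sqrt{\frac{(\tau+1)\log m}{n}} .
$$

*(b) Let $0<\kappa\le\kappa_{\max}$ and $n\le c\Lambda^2\kappa^{-2}\log m$. Every estimator of the graph fails with probability at least $1/2$ at some member whose graph is a single edge with $|\kappa_{jk}|=\kappa$. Consequently, for every $n$, every estimator of $K_{\rm off}$ has entrywise error at least*

$$\tfrac12\min\Big\{\kappa_{\max},\ \Lambda\sqrt{c\log m/n}\Big\}$$

*with probability at least $1/2$ at some member.*

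The models used in (b) have Laplacian $K$ in class (C$_1$) and strictly diagonally dominant $K$ in class (C$_{\log m}$).

Let $\tilde K_{\rm off}$ be obtained from $\hat K_{\rm off}$ by deleting the entries of absolute value at most $\rho$. Let $S$ be the support of $K_{\rm off}$.

**Corollary 7.** *On the event of Theorem 6(a), the support of $\tilde K_{\rm off}$ is contained in $S$. Its errors in the maximum, Frobenius and spectral norms are at most $2\rho$, $2\rho\sqrt{|S|}$ and $2\rho\min\{d,\sqrt{|S|}\}$. If all entries on $S$ exceed $2\rho$ in absolute value, the graph and all signs are recovered.*

*In particular, for $0<\kappa\le\kappa_{\max}$, the sample size necessary and sufficient to recover, with probability at least $2/3$, every graph in the class with edges of size at least $\kappa$ has order*

$$\Lambda^2\kappa^{-2}\log m .$$

**Remark 2 (Comparison with YDS).** Let $\Gamma_0$ be the population Gram matrix of YDS and $S_0$ the support of the true parameter. Their constant is $c_{\Gamma_0}=|\!|\!|(\Gamma_{0,S_0S_0})^{-1}|\!|\!|$. Their Theorem 6 requires $n\gtrsim c_{\Gamma_0}^2d^2\log m$, and its error bound is at least of order $c_{\Gamma_0}\sqrt{\log m/n}$.

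Let $\{j,k\}$ be an edge, with $j$ different from the removed coordinate $m$. Their weights have exponents $\alpha_j\ge\max\{1,2-a\}$. In classes (A) and (B), Lemma 3 bounds the corresponding diagonal entry of $\Gamma_0$ by

$$
\mathbb E\big[\min(X_j,X_m)^{\alpha_j}X_j^{2a-2}X_k^{2a}\big]\le\mathbb E[X_j^aX_k^{2a}]\le Cm^{-3a}.
$$

A positive definite matrix $A$ satisfies $(A^{-1})_{ii}\ge1/A_{ii}$, so $c_{\Gamma_0}\ge cm^{3a}$. At every member with an edge, Theorem 6(a) therefore improves their entrywise bound on $K_{\rm off}$ by a factor of order at least $m^a$.

For $a=0$, Corollary 4 shows that the quantity $c_{\log,K_0,\eta_0}$ in their Corollary 8 is at least $\log^2m$. It enters their sample size to the fourth power, which gives $n\gtrsim c_{\Gamma_0}^2d^2\log^9m$. The diagonal argument above gives $c_{\Gamma_0}\ge c/\log^2m$ in this case.

### 5.3 The Remaining Parameters

If $a>0$ and two of the numbers $2a,b,1$ coincide, the diagonal of $K$ and the vector $\eta$ are not jointly identifiable. Indeed, one can add a constant to $\eta$ when $b=1$, a multiple of the identity to $K$ when $2a=1$, and a common constant to $\kappa_{jj}$ and $\eta_j$ when $2a=b$. Theorems 5 and 6 cover these cases as well. In the other cases with $a>0$, and for $A^{m-1}$ models, the remaining parameters can also be estimated.

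**Proposition 8.** *Consider class (A) or (B) with $2a,b,1$ distinct, or the $A^{m-1}$ models in (C$_1$). There are polynomial-time estimators such that, if $n\ge Cq$, then with probability at least $1-2m^{-\tau}$,*

$$
\max_j\Big\{m^{-2a}|\hat\kappa_{jj}-\kappa_{jj}|,\ m^{-b}|\hat\eta_j-\eta_j|\Big\}\le C(d+1)\epsilon .
$$

### 5.4 Limits of Logarithmic Sample Complexity for $a=0$

One might hope for a polylogarithmic sample size in all $A^{m-1}$ models with bounded parameters and bounded degree. This is false.

**Proposition 9.** *For every even $m\ge146$ there are two $A^{m-1}$ models with the following properties.*

- *Both satisfy condition (II) of Theorem 4 in YDS: $K\mathbf 1=0$, $K_{-m,-m}$ is positive definite, and $\mathbf 1^\top\eta+m\ge0$.*
- *Both have $d\le4$, $\|K\|_\infty\le10$ and $\|\eta\|_\infty\le2$, and all their edges have size at least $1$.*
- *One has $\kappa_{12}=0$ and the other has $\kappa_{12}=-1$.*

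*If $n\le c_0m^2$, where $c_0>0$ is an absolute constant, every test between them errs with probability at least $1/3$ under one of the two.*

## 6 Discussion

On the classes studied here, the cost of learning interactions on the simplex is governed by $\Lambda=m^{2a}\sigma$ and does not depend on the degree. For $a>0$, logarithmic sample sizes are possible exactly when the interactions have order $m^{2a}$. For $a=0$, the extra factor anticipated by YDS is constant for Laplacian matrices and is $\log^2m$ for strictly diagonally dominant ones. Without further conditions it can be polynomial in $m$.

The guarantees concern a new estimator, and they do not show that the penalized estimator of YDS attains these rates. Outside the three classes, Theorem 5 still applies, but we do not claim that it is optimal or that it improves on YDS at every parameter. We also do not know whether the factor $d+1$ in Proposition 8 is necessary. Choosing $W$ from the data and reducing the number of reference pairs would be the first steps toward a practical implementation.

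## Appendix A. Proofs

### Proof of Lemma 1

Condition on all coordinates other than $j$ and $l$, so that $y_j+y_l$ is fixed. The variable $t=\log(y_j/y_l)/(y_j+y_l)$ ranges over $\mathbb R$ and satisfies $dy_j/dt=y_jy_l$. Hence $V_{jl}=d/dt$. The conditional density $\pi$ of $t$ is proportional to $p_Yy_jy_l$, so $\pi'/\pi=R_{jl}$.

For almost every value of the conditioning variables, both $G\pi$ and $(G\pi)'=(V_{jl}G+GR_{jl})\pi$ are integrable on $\mathbb R$. The integral of the latter is therefore zero. ∎

### Proof of Lemma 2

For $k\ne j$ we have $y_k\partial_ku_j=-a_*\Theta_{jk}y_j^ay_k^a$. Thus

$$
-V_{kr}R_{jl}=a_*\big[\Theta_{jk}y_j^ay_k^ay_ly_r-\Theta_{jr}y_j^ay_r^ay_ly_k-\Theta_{lk}y_l^ay_k^ay_jy_r+\Theta_{lr}y_l^ay_r^ay_jy_k\big].
$$

Lemma 1 gives $\mathbb E[R_{jl}R_{kr}]=-\mathbb E[V_{kr}R_{jl}]$, which proves (a). For (b), substitute $\mathbb E[V_{kr}G]=-\mathbb E[GR_{kr}]$ and $\mathbb E[V_{jl}H]=-\mathbb E[HR_{jl}]$. ∎

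### Proof of Lemma 3

For fixed $m$, the exponential factor in (2.1) is bounded above. This is clear for $a>0$. For $a=0$, diagonal dominance makes $K$ positive semidefinite. The density is therefore proper and at most a constant times a rescaled Dirichlet$(\beta)$ density. As $s<\beta_j$, all expectations below are finite.

Apply Lemma 1 to a function $h(y_j)$, sum over $l\ne j$, and divide by $m$. This gives

$$
\mathbb E\big[(1-Y_j/m)Y_jh'(Y_j)+h(Y_j)(u_j-Y_j\bar u)\big]=0. \tag{A.1}
$$

In every class, $|\!|\!|\Theta|\!|\!|\le L$ and $\|\theta\|_\infty\le\delta$. Since $y_j\le m$ and $\bar y=1$, concavity gives

$$
|\theta_j|y_j^b\le\delta y_j^{\min(b,1)}\le\delta(1+y_j),\qquad \frac1m\sum_j|\theta_j|y_j^b\le\delta. \tag{A.2}
$$

Write $N_p=\max_j\mathbb EY_j^p$.

*Positive moments in (A).* Put $\gamma=\min(2a,1)$ and $w_{jk}=|\kappa_{jk}|/m^\gamma$. The matrix $(w_{jk})$ is symmetric with row sums at most $\delta$, and

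$$
|y_j^a(\Theta y^a)_j|\le\sum_kw_{jk}\frac{y_j^\gamma+y_k^\gamma}2 .
$$

The average of the right side over $j$ is at most $\delta$. With (A.2) and $\beta_j\ge8\delta$, we get $\bar u\ge6\delta$.

Using $y^\gamma\le1+y$ and Hölder's inequality, we also get $\mathbb E[Y_j^pu_j]\le(L+2\delta)N_p+2\delta N_{p+1}$. Taking $h(y)=y^p$ in (A.1) yields

$$4\delta N_{p+1}\le(p+L+2\delta)N_p .$$

Induction from $N_0=1$ bounds all positive moments.

*Positive moments in (B).* Let $Q=m^{-1}\sum_kY_k^{2a}$, and let $-U$ be the exponent in (2.1). The eigenvalues of $\Theta$ lie in $[1/L,L]$, so

$$
\frac{mQ}{2aL}-Cm\le U\le\frac{LmQ}{2a}+Cm .
$$

Under the rescaled Dirichlet$(\beta)$ law, the previous case gives $\mathbb E_{\rm Dir}Q\le C$. By Jensen's inequality, $\mathbb E_{\rm Dir}e^{-U}\ge e^{-Cm}$. Therefore $\mathbb P(Q>t)\le\exp\{Cm-mt/(2aL)\}$, and every moment of $Q$ is bounded uniformly in $m$. Moreover, $\bar u\ge-LQ$.

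Choose $j$ attaining $N=N_{p+2a}$. Hölder's inequality and diagonal dominance give $\mathbb E[Y_j^{p+a}(\Theta Y^a)_j]\ge N/L$. Taking $h(y)=y^p$ in (A.1) and using Hölder's inequality again,

$$
N/L\le\mathbb E\big[Y_j^p\{p+L+\delta(1+Y_j)+LY_jQ\}\big]\le C_p\big(1+N^{(p+1)/(p+2a)}\big).
$$

Since $2a>1$, this bounds $N$.

*Negative moments in (A) and (B).* Taking $h(y)=y^{-s}$ in (A.1) gives

$$
(\beta_j-s)\mathbb EY_j^{-s}\le\mathbb E\big[|\theta_j|Y_j^{b-s}+Y_j^{a-s}|(\Theta Y^a)_j|+Y_j^{1-s}|\bar u|\big].
$$

The first term on the right is absent if $b=0$. All remaining exponents are nonnegative, so the right side is at most $C$. Finally, $\beta_j-s\ge7\delta$.

*Moments in (C$_\sigma$).* Put $z=\log y$. The assumptions imply $0\le(K\mathbf 1)_k\le\beta_k/\log m$. As $z_k\le\log m$,

$$
\beta_k-(K\mathbf 1)_kz_k\ge8\delta\sigma\Big(1-\frac{z_k^+}{\log m}\Big).
$$

Average over $k$, using $z_k^+\le y_k/e$ and $e\log m\ge8$. By symmetry of $K$ and (A.2),

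$$
6\delta\sigma\le\bar u\le L\sigma+\delta+L\overline{|z|}. \tag{A.3}
$$

Let $H_k=y_k^s+y_k^{-s}$, and choose $j$ maximizing $\mathbb EH_j=:N$. Put $h=y_j^s-y_j^{-s}$. We have $hz_j\ge0$, and $2\cosh(sz)$ is convex and even. Hence

$$
h\,(Kz)_j\ge\sum_{k\ne j}|\kappa_{jk}|\,h\,\big(z_j+\operatorname{sign}(\kappa_{jk})z_k\big)\ge\frac1s\sum_{k\ne j}|\kappa_{jk}|(H_j-H_k).
$$

The expectation of the right side is nonnegative by the choice of $j$. Thus (A.1) implies $\mathbb E\,\Xi\ge0$, where

$$
\Xi=sH_j+h\,(\beta_j+\theta_jy_j^b-y_j\bar u).
$$

We claim that

$$
\Xi\le\sigma(C-7\delta H_j)+L\overline{|z|}. \tag{A.4}
$$

Suppose first that $y_j\ge1$. Then $h\ge\max(0,H_j-2)$, and the factor multiplying $h$ is at most $\sigma(L-5\delta y_j)$. For $y_j\ge(L+8\delta)/(5\delta)$, this factor is at most $-8\delta\sigma$, and (A.4) follows because $s\le\delta$. Below that threshold, $H_j\le C$ and $\Xi\le C\sigma$, so (A.4) holds again.

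Suppose next that $y_j<1$. Then $-y_j^{-s}\le h\le\min(0,2-H_j)$. It follows that

$$h\beta_j\le8\delta\sigma(2-H_j),\qquad |h\theta_jy_j^b|\le\delta,\qquad |h|y_j\bar u\le\bar u .$$

Together with (A.3), these prove (A.4).

Jensen's inequality gives $\mathbb E|\log Y_k|\le s^{-1}\log N$ for every $k$. Taking expectations in (A.4) yields $7\delta N\le C+(L/s)\log N$, so $N\le C$. This bounds $\mathbb EY_k^{-s}$ and all moments of $\log Y_k$, for every $k$.

Now take any $j$ and $h(y)=y^p$ in (A.1). By (A.2), (A.3) and Hölder's inequality,

$$
5\delta\sigma\,\mathbb EY_j^{p+1}\le\mathbb E\big[Y_j^p\{p+L\sigma+\delta+|(K\log Y)_j|\}\big]\le C_p\sigma\,(\mathbb EY_j^{p+1})^{p/(p+1)}.
$$

This bounds the positive moments.

*Concentration.* Put $\xi=Y_j-\beta_j/\bar\beta$. Then $u_j-Y_j\bar u=-\bar\beta\xi+\zeta$, where

$$\zeta=(u_j-\beta_j)-Y_j(\bar u-\bar\beta).$$

The preceding bounds give $\|\zeta\|_{L^8}\le C$ and $\|\xi\|_{L^8}\le C$. Taking $h=\xi^7$ in (A.1),

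$$
\bar\beta\|\xi\|_{L^8}^8\le7\|Y_j\|_{L^4}\|\xi\|_{L^8}^6+\|\zeta\|_{L^8}\|\xi\|_{L^8}^7\le C\|\xi\|_{L^8}^6 .
$$

Since $\bar\beta\ge\sigma/L$, the last assertion follows. ∎

### Proof of Corollary 4

Lemma 3 gives $\mathbb Ee^{s|\log Y_j|}\le C$, and hence $\|\log Y_j\|_{\psi_1}\le C$. The upper bound follows from $\log X_j=\log Y_j-\log m$. The lower bound follows from $m^{-1}\sum_j|\log X_j|\ge\log m$, which is Jensen's inequality. ∎

### Proof of Theorem 5

We use the standard median-of-means bound (see Lugosi and Mendelson, 2019). Each block has size at least $n/(6q)$. By Chebyshev's inequality, a block mean of $Z$ differs from $\mathbb EZ$ by more than $\epsilon\,\mathrm{sd}(Z)$ with probability at most $1/4$. Hoeffding's inequality then gives

$$
\mathbb P\big(|\hat{\mathbb E}_iZ-\mathbb EZ|>\epsilon\,\mathrm{sd}(Z)\big)\le e^{-q/8}\le m^{-\tau-5}. \tag{A.5}
$$

Steps 1 and 2 estimate at most $m^2(2m+5)(2m+6)+2m^4\le m^5$ means. We apply (A.5) to each, conditioning on part 1 for those in Step 2. All the bounds hold together with probability at least $1-m^{-\tau}$, and we work on this event. Expectations involving $\hat R$ refer to a new observation.

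By (5.1), $\|\hat\Gamma_{jl}-\Gamma_{jl}\|_\infty\le M\epsilon$ and $\|\hat g_{jl}-g_{jl}\|_\infty\le MW\epsilon$. In view of (4.1), every $\psi$ with $\|\psi\|_1\le W$ satisfies

$$
\|(\hat\Gamma_{jl}\psi-\hat g_{jl})-\Gamma_{jl}(\psi-\psi_{jl})\|_\infty\le2MW\epsilon .
$$

Apply this at $\psi_{jl}$ and at the minimizer $\hat\psi_{jl}$ to obtain $\|\Gamma_{jl}(\hat\psi_{jl}-\psi_{jl})\|_\infty\le4MW\epsilon$. Since $\|\hat\psi_{jl}-\psi_{jl}\|_1\le2W$,

$$
\|\hat R_{jl}-R_{jl}\|_{L^2}^2\le8MW^2\epsilon. \tag{A.6}
$$

The variable averaged in $\hat J_{jlkr}$ has $L^2$ norm at most $3MW^2$. Lemma 2(b), the Cauchy–Schwarz inequality and (A.6) give

$$
|\hat J_{jlkr}-\mathbb E[R_{jl}R_{kr}]|\le11MW^2\epsilon .
$$

The variable $a_*y_j^ay_k^ay_ly_r$ equals $V_{kr}$ applied to the entry $y_ly_j^a\phi(y_k)$ of $F_{jl}$. Hence $|\hat D_{jlkr}-D_{jlkr}|\le MW\epsilon$.

Call $(l,r)$ *good* for $(j,k)$ if $\kappa_{jr}=\kappa_{lk}=\kappa_{lr}=0$. For a good pair, Lemma 2(a) and $|\Theta_{jk}|\le W$ give

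$$|\hat J_{jlkr}-\Theta_{jk}\hat D_{jlkr}|\le12MW^2\epsilon .$$

If $MW\epsilon\le D/2$, then $\hat D_{jlkr}\ge D/2$, and therefore

$$|\hat\Theta_{jlkr}-\Theta_{jk}|\le24MW^2\epsilon/D .$$

Otherwise the same bound holds because the error is at most $2W\le4MW^2\epsilon/D$.

At most $3d(m-2)<(m-2)(m-3)/2$ reference pairs are not good. The median in Step 3 therefore obeys the same bound. ∎

### Proof of Theorem 6

*(a)* Note that $\epsilon<3$. By (A.5) and Lemma 3, with probability at least $1-m^{-\tau}$,

$$|\mu_j-\beta_j/\bar\beta|\le C\sigma^{-1/2}\quad\text{for all }j .$$

Condition on such a value of $\mu$. Then $|\beta_j\mu_l-\beta_l\mu_j|\le C\sqrt\sigma$, and so $\|\psi_{jl}\|_1\le C_1\sqrt\sigma=W$.

Lemma 3 bounds the $L^4$ norm of every entry of $F_{jl}$ by $C$. Applied to either of the two centered entries, $V_{kr}$ gives $0$ or $\pm\sqrt\sigma\,y_ky_r$. Applied to any other entry, it gives a bounded number of monomials of bounded degree, each with at most one logarithmic factor. Thus (5.1) holds with $M\le C$.

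Jensen's inequality and $\mathbb E\log Y_j\ge-C$ give $D\ge c$. Theorem 5 now proves (a).

*(b)* We use a single-edge construction of the kind familiar from Gaussian graphical models (Wang et al., 2010). Let $P_\circ$ have $\eta=0$ and $K=tI$, where $t=0$ in (A), $t=m^{2a}$ in (B), and $t=(\sigma-1)/\log m$ in (C$_\sigma$). In each case $\beta=\sigma\mathbf 1$.

For $j<k$, let $P_{jk}$ have $\eta=0$ and

$$K=tI+\kappa(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^\top .$$

This perturbation preserves the row sums and the margin of diagonal dominance, and it increases $|\!|\!|K|\!|\!|$ by $2\kappa$. All these models therefore belong to the class. We have $dP_{jk}/dP_\circ=e^{-T}/\mathbb E_\circ e^{-T}$, with

$$
T=\frac{\kappa}{2a_*m^{2a}}\big(\phi(Y_j)-\phi(Y_k)\big)^2 .
$$

For any such tilt by a variable $T\ge0$, the inequality $0\le1-e^{-T}\le T$ and Jensen's inequality give

$$
\mathrm{KL}(P_{jk}\|P_\circ)\le\chi^2(P_{jk}\|P_\circ)=\frac{\operatorname{Var}_\circ(e^{-T})}{(\mathbb E_\circ e^{-T})^2}\le e^{2\mathbb E_\circ T}\,\mathbb E_\circ T^2. \tag{A.7}
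$$

We claim that $\|T\|_{L^2(P_\circ)}\le C\kappa/\Lambda$. For $a>0$, this follows directly from Lemma 3. For $a=0$, use

$$|\log y|\le2|y-1|(1+|\log y|),\qquad y>0 .$$

Since $\beta_j/\bar\beta=1$, Lemma 3 gives $\|\log Y_j\|_{L^4}\le C\sigma^{-1/2}$, and the claim follows.

As $\kappa\le\kappa_{\max}\le\Lambda$, the divergence in (A.7) is at most $C\kappa^2/\Lambda^2$. By Fano's inequality, the average probability of misidentifying the edge is at least

$$
1-\frac{Cn\kappa^2/\Lambda^2+\log2}{\log\binom m2}.
$$

This is at least $1/2$ when $c$ is small. The estimation bound follows because an entrywise error below $\kappa/2$ identifies the edge. ∎

### Proof of Corollary 7

Entries outside $S$ are estimated by numbers of absolute value at most $\rho$, so they are deleted. Entries in $S$ have error at most $2\rho$ after thresholding. The error matrix is symmetric and has at most $d$ nonzero entries per row, which gives the norm bounds. An entry larger than $2\rho$ in absolute value is retained with the correct sign.

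The last assertion combines this with Theorem 6(b). Take $\tau=1$, and note that $\kappa\le\Lambda$ absorbs the requirement $n\ge3q$. ∎

### Proof of Proposition 8

Fix $j\ne l$ and put

$$
G=\big(y_ly_j^b,\ -y_jy_l^b,\ -y_ly_j^a\phi(y_j),\ y_jy_l^a\phi(y_l)\big),\qquad \nu=\big(m^{-b}\eta_j,\ m^{-b}\eta_l,\ \Theta_{jj},\ \Theta_{ll}\big).
$$

Then $R_{jl}=\nu^\top G+B$, where

$$
B=y_l-y_j-\sum_{k\ne j}\Theta_{jk}y_ly_j^a\phi(y_k)+\sum_{k\ne l}\Theta_{lk}y_jy_l^a\phi(y_k).
$$

Lemma 1 gives the $4\times4$ system

$$\mathbb E[GG^\top]\nu=-\mathbb E[V_{jl}G]-\mathbb E[GB].$$

Every expectation here is a linear combination of entries of $\Gamma_{jl}$ and $g_{jl}$. Replace these by $\hat\Gamma_{jl}$ and $\hat g_{jl}$, replace $\Theta_{\rm off}$ by $m^{-2a}\tilde K_{\rm off}$, and solve. On the event used to prove Theorem 6(a), the matrix changes by at most $C\epsilon$. By Corollary 7, the right side changes by at most $C(d+1)\epsilon$. Since $\|\nu\|_\infty\le C$, it remains to bound the smallest eigenvalue of $\mathbb E[GG^\top]$ away from zero, uniformly over the class and over $m$.

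Relabel so that $(j,l)=(1,2)$. The entries of $G$ are linearly independent functions on $(0,\infty)^2$. Their span $\mathcal H$ is invariant under the commuting operators $y_1\partial_1$ and $y_2\partial_2$, whose eigenvalues on $\mathcal H$ are real.

If no uniform bound exists, compactness of the unit sphere and Lemma 3 give a sequence of models $P_i$ for which the subspace

$$\mathcal H_0=\{H\in\mathcal H:\|H\|_{L^2(P_i)}\to0\}$$

is nonzero. Take $H\in\mathcal H_0$ and put $\dot H=y_1\partial_1H$. Since $V_{13}H=y_3\dot H$, Lemmas 1 and 3 give

$$
\mathbb E[Y_3\dot H^2]=-\mathbb E\big[H(V_{13}\dot H+\dot HR_{13})\big]\le C_H\|H\|_{L^2(P_i)}\to0,
$$

where $C_H$ does not depend on $i$. The bound on $\mathbb EY_3^{-s}$ implies that $\dot H\to0$ in probability. Its fourth moments are bounded, so $\dot H\in\mathcal H_0$. The same argument applies to $y_2\partial_2$.

Thus $\mathcal H_0$ contains a common eigenfunction of the two operators, which must be a nonzero multiple of a monomial. By Jensen's inequality and Lemma 3, the $L^2$ norm of a fixed monomial is bounded away from zero. This is a contradiction. ∎

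### Proof of Proposition 9

Write $m=2N+2$. Arrange the vertices other than $1$ and $2$ in two paths $I$ and $I'$ with $N$ vertices each, having endpoints $3\in I$ and $4\in I'$. For $0\le t\le1$, define $K_t$ by

$$
z^\top K_tz=\sum_{\text{path edges }\{i,i'\}}(z_i-z_{i'})^2+\sum_{i=1}^2(z_i-2z_3+z_4)^2+t(z_3-z_4)^2 .
$$

Let $\beta$ take the values $0,3,-1$ on $\{1,2\},I,I'$, respectively, and put $\eta=\beta-\mathbf 1$. Let $v$ take the values $1,0,-1$ on the same sets. The kernel of $K_0$ is spanned by $\mathbf 1$ and $v$. For $t>0$, the kernel of $K_t$ is spanned by $\mathbf 1$.

Our two models have interaction matrices $K_t$ and $K_t+(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^\top$, for a small $t>0$. The three listed properties follow from the definitions.

Consider the density on $\mathbb R^m$ proportional to

$$
\exp\Big(-\tfrac12z^\top K_tz+\beta^\top z-\sum_ie^{z_i}\Big). \tag{A.8}
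$$

Let $y^*$ equal $2N/3$ on $\{1,2\}$ and $1/3$ elsewhere. Then $\beta-y^*$ is orthogonal to $\mathbf 1$ and $v$, so it lies in the range of $K_0$. Hence (A.8) is at most a constant times $\prod_i\exp(y_i^*z_i-e^{z_i})$. It is therefore integrable, and all moments used below are finite.

Let $Z$ have density (A.8). Substitute $e^z=wx$ with $w>0$ and $x\in\Delta$, as in the gamma construction of the Dirichlet law. Since $K_t\mathbf 1=0$, the density factorizes. This shows that $X=e^Z/\sum_ie^{Z_i}$ follows (1.1) with parameters $(K_t,\eta)$.

First let $t=0$. Integration by parts along $v$ gives $\sum_iv_i\mathbb Ee^{Z_i}=v^\top\beta=N$. By symmetry between the first two coordinates,

$$\mu_*:=\mathbb Ee^{Z_1}=\mathbb Ee^{Z_2}\ge N/2\ge36 .$$

The inequality of Brascamp and Lieb (1976) states that

$$\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$$

for a density proportional to $e^{-U}$ with positive definite Hessian. Here $\nabla^2U\succeq\operatorname{diag}(e^z)$ in the semidefinite order, so $\operatorname{Var}(e^{Z_i})\le\mu_*$ for $i=1,2$. Chebyshev's inequality then gives

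$$\mathbb P\big(|Z_1-Z_2|\le12/\sqrt{\mu_*}\big)\ge7/9 .$$

The lemma of Borell (1974) states that if a log-concave law gives mass $\vartheta>1/2$ to a symmetric convex set $A$, then for $r\ge1$ it gives mass at most $((1-\vartheta)/\vartheta)^{(r+1)/2}$ to the complement of $rA$. Applying it to the slab above yields $\mathbb E(Z_1-Z_2)^4\le C_0/m^2$, with $C_0$ absolute. By dominated convergence, the same bound holds with $2C_0$ for all sufficiently small $t>0$. Fix such a $t$.

The second model is the tilt of the first by

$$T=\tfrac12\log^2(X_1/X_2)=\tfrac12(Z_1-Z_2)^2 .$$

By (A.7), their Kullback–Leibler divergence is at most an absolute constant times $m^{-2}$. For $n\le c_0m^2$, Pinsker's inequality bounds the total variation distance between the two sample distributions by $1/3$. The two error probabilities of any test thus sum to at least $2/3$. ∎
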